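# Sharp Information Thresholds for Recursive Maximum Likelihood with a Frozen Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive maximum likelihood algorithm of Schwartz, Gannot, Habets and Noam holds the previous filter constant when it differentiates the likelihood. We determine how informative the observations must be for this recursion to work. We consider smooth state-space models with observation feedback whose transition densities are bounded above and below. The observation is assumed to retain at least a fraction $\gamma$ of the Kullback-Leibler divergence (KLD) between one-step complete-data distributions. For stationary, ergodic, correctly specified data, and in the small step-size limit, there are two thresholds. First, an interior true parameter with nonsingular Fisher information is stable in every such model if and only if $\gamma\ge1/4$. When the gradient is carried back through $L$ further filter steps, the exact condition is $(1-\gamma)^L\le4\gamma$. Second, in models that are affine in the parameter, the original recursion is guaranteed to drive the KLD to zero from every initial value if and only if $\gamma\ge1/2$. For affine models with $\gamma>1/2$ we also prove a finite-sample bound that allows misspecified and nonstationary data obeying the same information condition. Its factor $\gamma/(2\gamma-1)$ is optimal. All the lower bounds use two hidden states. In one example the recursion climbs to the maximum of the KLD, so the published convergence theorem is false as stated.**

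## I. Introduction

The expectation-maximization (EM) algorithm converges at a rate determined by the fraction of the complete-data information that is observed [1]. For independent observations, Titterington's recursion [2] follows the true likelihood gradient, and a small observed fraction only makes it slow. For dependent observations the gradient also involves the derivative of the filter. Recursive maximum likelihood (RML) algorithms that propagate this derivative are analyzed in [3], [4].

Cheaper recursions replace the exact gradient by filtered or fixed-lag quantities [5], [6]. Schwartz, Gannot, Habets and Noam [7] formulated such a recursion for models in which past observations affect both the hidden state and the sensor. It differentiates the newest transition and observation only, and we call it the *frozen-filter* RML. Theorem 9 of [7] asserts that its small step-size limit decreases the Kullback-Leibler divergence (KLD), even under misspecification.

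Dropping a sensitivity term is known to be dangerous in other settings. Extended least squares can fail to converge [8], and Ljung gave a sufficient positive-real condition for it [9]. Truncated backpropagation through time can diverge [10]. General positive results start from a bound on the gradient error, absolute in [11] and relative in [12], where the error is controlled by assuming geometrically decaying gradients. For the batch Baum-Welch algorithm, [13] proves convergence within a basin of attraction. To our knowledge, no necessary and sufficient condition has been given for a class of nonlinear hidden-data models.

In this paper we obtain such conditions in terms of the observed fraction $\gamma$. Under the regularity conditions of Sec. III-A, the threshold for local stability is $1/4$, and we find the exact lag needed below it. For affine models the threshold for global convergence is $1/2$, and above it we find the optimal factor under misspecification. We also show that for $1/2\le\gamma<5/9$ the exact gradient can be trapped in a model where the frozen filter converges from every initial value.

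Several tools are borrowed. The regret inequality is due to Zinkevich [14], and the relative entropy balance of a filter appears in [15]. Our information condition is a restricted "less noisy" comparison with an erasure channel, and the passage between its KLD and $\chi^2$ forms follows [16]. The local proof is a passivity argument in the spirit of [9], and the misspecification factor has an analogue in temporal-difference learning [17].

Sec. II describes the model and the recursion, and Sec. III states the results. The examples in Sec. IV prove the lower bounds. The convergence theorems are proved in Sec. V, and Sec. VI concludes.

## II. Parameter Estimation with a Frozen Filter

### A. Problem Formulation

The hidden state $x_n$ and the observation $z_n$ take values in standard Borel spaces. Probability density functions (p.d.f.s) are taken with respect to a probability measure $dx$ and a $\sigma$-finite measure $dz$. Let $\mathcal Z_n$ denote the observations up to time $n$, and let $w_n=(z_{n-N},\dots,z_{n-1})$. As in [7], the model for the complete data is

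$$T_\theta(x,z|x',w)=\phi_\theta(x|x',w)\,m_\theta(z|x,w),\qquad\theta\in\Theta ,$$

where $x'$ is the previous state and $\Theta$ is a compact box of diameter $R$. The model is called *affine* if $T_\theta$ is affine in $\theta$. An example is a known sensor with unknown transition probabilities.

For functions $\pi(x)$ and $q(x,z)$, define prediction, marginalization and conditioning by

$$\pi T_{n,\theta}=\int\pi(x')T_\theta(\cdot,\cdot|x',w_n)\,dx',\qquad \bar q(z)=\int q(x,z)\,dx,\qquad B_nq=\frac{q(\cdot,z_n)}{\bar q(z_n)} .$$

The true p.d.f. of $(x_n,z_n)$ given $\mathcal Z_{n-1}$ is denoted by $q_n^*$, and that of $x_n$ given $\mathcal Z_n$ by $\pi_n^*$. We write $D(\cdot\|\cdot)$ for the KLD.

### B. The Recursion

Fix a lag $L\ge0$. At time $n$ the algorithm holds an estimate $\theta_{n-1}$ and a p.d.f. $\pi^\epsilon_{n-L-1}$. Let $q_n^\epsilon(\theta)$ be the result of applying $T_{n-L,\theta},B_{n-L},\dots,B_{n-1},T_{n,\theta}$, in this order, to that p.d.f. The recursion is

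$$Y_n=\nabla_\theta\log\bar q_n^\epsilon(\theta)(z_n)\big|_{\theta=\theta_{n-1}},\tag{1a}$$

$$\theta_n=\Pi_\Theta(\theta_{n-1}+\epsilon Y_n),\tag{1b}$$

$$\pi^\epsilon_{n-L}=B_{n-L}\big(\pi^\epsilon_{n-L-1}T_{n-L,\theta_n}\big),\tag{1c}$$

where $\Pi_\Theta$ is the Euclidean projection and the initial values are deterministic. For $L=0$, Fisher's identity shows that (1) is the algorithm (21), (26) of [7].

## III. Convergence of the Algorithm

### A. Regularity Conditions

**Assumption 1.** *For some $\delta\in(0,1)$, $\delta\le\phi_\theta\le1/\delta$. The set $\{m_\theta>0\}$ does not depend on $\theta$, and $\int m_\theta(z_n|x,w_n)dx>0$ with probability one. The functions $\log\phi_\theta$ and $\log m_\theta$ (on that set) are twice continuously differentiable in $\theta$, with first and second derivatives bounded uniformly in all arguments.*

We denote by $G$ a bound on $|\nabla_\theta\log T_\theta|$. Let $\mathcal M_w$ be the convex hull of the predictions $\int\pi(x')T_\theta(\cdot,\cdot|x',w)dx'$, over all p.d.f.s $\pi$ and all $\theta\in\Theta$. By Asm. 1, the ratio of any two members of $\mathcal M_w$ is uniformly bounded.

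**Assumption 2 (observed fraction $\gamma\in(0,1)$).** *There are convex sets of p.d.f.s $\mathcal Q_w\supseteq\mathcal M_w$, with $q_n^*\in\mathcal Q_{w_n}$ with probability one, such that*

$$D(\bar q'\|\bar q)\ge\gamma\,D(q'\|q)\qquad\text{for all }q,q'\in\mathcal Q_w .\tag{2}$$

This is a condition on a single time step. Two cases illustrate it.

- If the state is finite and is appended to each observation independently with probability $\gamma$, then (2) holds whatever the rest of the sensor does.
- Suppose a binary state, with model and true transition probabilities in $[0.2,0.8]$, is observed with error probability $0.1$. Then (2) holds with $\gamma=0.53$. Indeed, $D(q'\|q)=\int_0^1(1-t)\int(q'-q)^2/q_t\,dt$ with $q_t=q+t(q'-q)$. At state probability $y$, marginalization multiplies the inner integral by $0.64y(1-y)/(0.09+0.64y(1-y))>0.53$.

For stationary data, let $\pi_n(\theta)$ and $q_n(\theta)$ be the exact filter and prediction, started in the remote past. Let $S_n(\theta)$ be the step (1a) when $\theta_{n-1}=\theta$ and the stored p.d.f. is $\pi_{n-L-1}(\theta)$. The mean step and the KLD are

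$$g_L(\theta)=E\{S_n(\theta)\},\qquad k(\theta)=E\,D\big(\bar q_n^*\|\bar q_n(\theta)\big).$$

**Lemma 3.** *Let Asm. 1 hold and let the data be stationary and ergodic. Then $\log q_n(\theta)$ is well defined on its support and has a continuous, uniformly bounded gradient, and $S_n$ is uniformly bounded and Lipschitz. For every $t$, $\max_{n\le t/\epsilon}|\theta_n-\theta(n\epsilon)|\to0$ in probability as $\epsilon\to0$, where $\theta(\cdot)$ solves the ordinary differential equation (ODE)*

$$\dot\theta=g_L(\theta),\qquad\theta(0)=\theta_0,\tag{3}$$

*projected onto $\Theta$.*

*Proof.* See App. A. □

### B. Convergence Theorems

Suppose that the data are generated by $\theta^*$. Let $s=\nabla_\theta\log\bar q_n(\theta^*)(z_n)$ be the exact score and $S=S_n(\theta^*)$ the frozen one. Set

$$I=E\{ss^\top\},\quad V=E\{SS^\top\},\quad J=E\{Ss^\top\},\quad\lambda=(1-\gamma)^L,\quad\tau^2=\frac{\lambda(1-\gamma)}{\gamma(4-\lambda)} .\tag{4}$$

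Note that $\tau\le1$ if and only if $\lambda\le4\gamma$.

**Theorem 4 (local convergence).** *Let Asms. 1 and 2 hold, and let the data be stationary, ergodic and generated by an interior point $\theta^*$. Then $g_L(\theta)=-J(\theta-\theta^*)+o(|\theta-\theta^*|)$, and*

$$E\{(s-S)(s-S)^\top\}\preceq\tau^2\,E\{(s+S)(s+S)^\top\}.\tag{5}$$

*If $I\succ0$ and $(1-\gamma)^L\le4\gamma$, then $\theta^*$ is a locally exponentially stable equilibrium of $\dot\theta=\Gamma g_L(\theta)$ for every symmetric positive definite gain $\Gamma$.*

*Proof.* See Sec. V-B. □

For the global result, define

$$k_i=E\,D\big(\bar q_i^*\,\|\,\bar q_i^\epsilon(\theta_{i-1})\big),\qquad c_i(\theta)=E\,D\big(T_i^*\,\|\,T_\theta(\cdot,\cdot|x_{i-1},w_i)\big),$$

where $T_i^*$ is the true law of $(x_i,z_i)$ given $x_{i-1}$ and $\mathcal Z_{i-1}$. Thus $k_i$ is the prediction error of the running algorithm, and $c_i(\theta)$ is the complete-data error of a fixed model. For stationary data we write $c(\theta)$.

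**Theorem 5 (global convergence).** *Let Asms. 1 and 2 hold, let the model be affine, and let $L=0$.*

*(a) If $\gamma>1/2$, then for every $\epsilon>0$, $n\ge1$ and $\theta\in\Theta$,*

$$\frac1n\sum_{i=1}^nk_i\le\frac{\gamma}{2\gamma-1}\left[\frac1n\sum_{i=1}^nc_i(\theta)+\frac{E\,D(\pi_0^*\|\pi_0^\epsilon)}{n}+\frac{R^2}{2\epsilon n}+\frac52\epsilon G^2\right].\tag{6}$$

*The data need not be stationary or generated by the model.*

*(b) If $\gamma\ge1/2$ and the data are stationary, ergodic and generated by $\theta^*\in\Theta$, then*

$$(\theta^*-\theta)^\top g_0(\theta)\ge\delta\,k(\theta)\qquad\text{for all }\theta\in\Theta,$$

*and $k(\theta(t))\to0$ along every solution of (3).*

*Proof.* See Sec. V-C. □

### C. Converse Results

**Theorem 6 (lower bounds).** *Each of the following occurs in an affine model with two states, three observation symbols and a scalar parameter. The data are stationary and ergodic, and Asms. 1 and 2 hold with the given $\gamma$.*

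*(a) Let $(1-\gamma)^L>4\gamma$. The model is correctly specified, $\theta^*$ is interior, $I>0$ and $k$ is strictly convex. Every solution of (3) with $\theta_0\ne\theta^*$ increases $k$ until it reaches a global maximizer of $k$.*

*(b) Let $\gamma<1/2$ and $L=0$. The model is correctly specified, $\theta^*$ is interior, and $k'(\theta)$ has the sign of $\theta-\theta^*$. The global maximizer of $k$ attracts all solutions of (3) that start near it.*

*(c) Let $\gamma>1/2$, $L=0$ and $0<C<\gamma/(2\gamma-1)$. There is an attracting equilibrium $\theta^\dagger$ of (3) with $k(\theta^\dagger)>C\min_\Theta c$ and $k(\theta^\dagger)>C\min_\Theta k$, and (6) fails if its factor is replaced by $C$.*

*Moreover, if $L\ge1$ or $\gamma\le3/4$, then no smaller constant depending only on $\gamma$ and $L$ can replace $\tau^2$ in (5).*

*Proof.* See Secs. IV-A and IV-B. □

For $\gamma<1/4$, the smallest lag that guarantees local stability is therefore exactly

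$$\left\lceil\frac{\log(4\gamma)}{\log(1-\gamma)}\right\rceil .$$

It equals $9$ for $\gamma=0.1$ and $321$ for $\gamma=0.01$, and it grows like $\gamma^{-1}\log(1/\gamma)$. Globally, however, a longer lag can be harmful.

**Proposition 7.** *Let $1/2\le\gamma<5/9$. There is a correctly specified affine three-state model satisfying Asms. 1 and 2 in which, for $L=0$, every solution of (3) converges to $\theta^*$. For every $L\ge1$ the mean step is the exact gradient $-k'$, and an open set of initial values is attracted to an interior local minimum with $k>0$.*

*Proof.* See Sec. IV-C. □

**Comment 1.** The conclusion of [7] suggests Newton steps as an improvement. In Theorem 6 the parameter is scalar, so no positive gain changes the direction of motion.

## IV. Examples

All the examples use one sensor. The *age* $a\in\{0,\dots,K\}$ at time $n$ is the number of consecutive erasures immediately before $n$. The sensor reports $x_n$ with probability $p_a$, and an erasure otherwise, where

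$$p_a=\gamma\quad(a<K),\qquad p_K=1 .$$

The age is a function of $w_n$ with $N=K$. It is an ergodic Markov chain with stationary law $P_a=P_0(1-\gamma)^a$.

Let $\mathcal Q_w$ consist of all state distributions followed by this sensor. Then $D(\bar q'\|\bar q)=p_aD(q'\|q)$, so Asm. 2 holds. An erasure leaves the state distribution unchanged and gives $Y_n=0$. At age $0$ the transition will not depend on the previous state, so the data are regenerative and the exact prediction depends only on the age. Transitions are written as probabilities.

### A. Instability of the True Parameter

*1) Statistical Model:* Let $x\in\{-1,1\}$, $\Theta=[-b,b]$ and $\theta^*=0$. Given $\beta\in(0,1)$ and numbers $u_0,\dots,u_K$, let the conditional mean of $x_n$ be

$$\theta u_0\quad\text{at age }0,\qquad\beta x_{n-1}+\theta(u_a-\beta u_{a-1})\quad\text{at age }a\ge1 .$$

Asm. 1 holds when $b$ is small. The predicted mean at age $a$ is $\theta u_a$. Its lag-$L$ derivative is $u_a-v_a$, where $v_a=\beta^{L+1}u_{a-L-1}$ and $u$ vanishes at negative indices. The true prediction is uniform, and hence

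$$k(\theta)=-\frac12\sum_aP_ap_a\log(1-\theta^2u_a^2),\qquad g_L(\theta)=-\theta\sum_aP_ap_a\frac{u_a(u_a-v_a)}{1-\theta^2u_a^2}.\tag{7}$$

Also $E(s\pm S)^2=P_0A_\pm$, where

$$A_+=\sum_a(1-\gamma)^ap_a(2u_a-v_a)^2,\qquad A_-=\sum_a(1-\gamma)^ap_av_a^2 .$$

*2) The Extremal Sequence:* Let $\lambda\in(0,1]$, and let $\tau$ be related to it as in (4). Expanding both sides gives, for all real $p,u,v$,

$$p\left[\tau^2(2u-v)^2-v^2\right]+v^2-\lambda(1-p)u^2=\frac{\frac\lambda\gamma(p-\gamma)(2u-v)^2+(1-p)(\lambda u-2v)^2}{4-\lambda}.\tag{8}$$

This identity will also prove Theorem 4. Here we take $\lambda=(1-\gamma)^L$ and make the right-hand side vanish at every age except $0$. Let $K=(L+1)r$ and

$$u_{(L+1)j}=(2/\lambda)^j\quad(0\le j<r),\qquad u_K=\tfrac12(2/\lambda)^{r-1},$$

with all other $u_a$ equal to zero.

Evaluate the sums first at $\beta=1$. For $0<a<K$ we have $p_a=\gamma$ and $\lambda u_a=2v_a$. At $a=K$ we have $p_a=1$ and $2u_a=v_a$. Shifting the index by $L+1$ shows that

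$$\sum_a(1-\gamma)^a\left[v_a^2-\lambda(1-p_a)u_a^2\right]=0 .$$

Summing (8) with weights $(1-\gamma)^a$ therefore gives

$$\tau^2A_+-A_-=\frac{(1-\gamma)\lambda^2}{4-\lambda},$$

which does not depend on $r$. On the other hand,

$$A_-\ge\gamma\lambda(1-\gamma)\sum_{j=0}^{r-1}\left(\frac{4(1-\gamma)}{\lambda}\right)^j .$$

This diverges with $r$ whenever $L\ge1$ or $\gamma\le3/4$, and then $A_-/A_+\to\tau^2$. For fixed $r$ the sums are continuous in $\beta$, so the ratio is approached with $\beta<1$. This proves the last statement of Theorem 6.

*3) Divergence:* If $\lambda>4\gamma$, then $\gamma<1/4$ and $\tau>1$. Choose $r$, and then $\beta<1$, such that $A_->A_+$. This means that

$$\sum_aP_ap_au_a(u_a-v_a)=\tfrac14P_0(A_+-A_-)<0 .$$

By (7), for small $b$ we have $\theta g_L(\theta)>0$ on $\Theta\setminus\{0\}$. The function $k$ is even and strictly convex, and $I=\sum_aP_ap_au_a^2>0$. Every nonzero solution thus moves monotonically to $\pm b$. This proves Theorem 6(a). □

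**Comment 2.** A small instance of (7) is $\gamma=0.1$, $L=0$, $K=1$, $\beta=0.8$, $(u_0,u_1)=(1,0.4)$ and $b=1/4$. Here

$$g_0(\theta)=\frac{\theta}{1.9}\left[\frac{0.144}{1-0.16\theta^2}-\frac{0.1}{1-\theta^2}\right],$$

and the bracket is positive on $\Theta$. Assumptions 1–8 of [7] hold: the likelihoods are smooth and bounded away from zero, the age chain is aperiodic, and the initial p.d.f. is forgotten exactly after two steps. Adding independent uniform noise on $[0,1)$ to integer-coded symbols gives the observations a Lebesgue density without changing the algorithm.

The KLD increases before the constraint becomes active, which contradicts Theorem 9 and Corollary 10 of [7]. The gap is in (65c) of [7]. That equation uses one gradient for both the frozen step and the step (59b), although the latter differentiates through the earlier filter updates.

### B. False Attractors

*1) Statistical Model:* Let $x\in\{0,1\}$ and $K=1$, so that $(P_0p_0,P_1p_1)=(\gamma,1-\gamma)/(2-\gamma)$. Fix $\alpha\ge0$ and small $\nu,\eta>0$, and put $\bar\eta=1-2\eta$. The probability that $x_n=1$ is

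$$\eta+\bar\eta\nu\theta\quad\text{at age }0,\qquad\eta+\bar\eta(1-\theta)\big(x_{n-1}+\nu\alpha(1-x_{n-1})\big)\quad\text{at age }1 .$$

The predicted probabilities are $y_0=\eta+\bar\eta\nu\theta$ and $y_1=\eta+\bar\eta(1-\theta)(y_0+\nu\alpha(1-y_0))$. Let $y_a^*$ be their true values, and let $\psi_a=(y_a^*-y_a)/(y_a(1-y_a))$. Then

$$-(2-\gamma)k'=\gamma\psi_0y_0'+(1-\gamma)\psi_1y_1',$$

$$(2-\gamma)g_0=\gamma\psi_0y_0'-(1-\gamma)\psi_1\bar\eta\big(y_0+\nu\alpha(1-y_0)\big).$$

All limits below are taken as $\eta\to0$ and then $\nu\to0$. On any interval where $\psi_a\to-1$ uniformly, we have, also uniformly,

$$\frac{2-\gamma}{\nu}k'\to\gamma+(1-\gamma)(1-2\theta-\alpha),\qquad\frac{2-\gamma}{\nu}g_0\to(1-\gamma)(\theta+\alpha)-\gamma .\tag{9}$$

*2) Correct Specification:* Let $\gamma<1/2$, $\alpha=0$ and $\theta^*=0$. Choose $b$ with

$$\max\left\{\frac14,\frac\gamma{1-\gamma}\right\}<b<\frac1{2(1-\gamma)}<1,$$

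and let $\Theta=[-\eta/2,b]$. All transition probabilities are at least $\eta/2$, so Asm. 1 holds.

On $[-\eta/2,1/4]$, both $y_0'$ and $y_1'=\bar\eta[\bar\eta\nu(1-2\theta)-\eta]$ are positive once $\eta<\nu/4$. Hence $k'$ has the sign of $\theta$ there. On $[1/4,b]$ the $y_a$ stay away from zero as $\eta\to0$, while $y_a^*\to0$. So (9) applies, and gives $k'>0$ on $[1/4,b]$ and $g_0(b)>0$.

Finally, $k(-\eta/2)=O(\eta)$, whereas $k(b)$ has a positive limit as $\eta\to0$. Thus $b$ is the global maximizer of $k$, and it is attracting. This proves Theorem 6(b). □

*3) Misspecification:* Let $\gamma>1/2$ and $\Theta=[0,1]$. Let the true state be $x_n\equiv0$, observed through the same sensor. Then $\psi_a=-1/(1-y_a)$, and (9) holds on all of $\Theta$. If $\alpha>(2\gamma-1)/(1-\gamma)$, then $g_0(1)>0$, so $\theta^\dagger=1$ is attracting. Directly from the definitions,

$$\frac{2-\gamma}\nu k(1)\to\gamma,\qquad\frac{2-\gamma}\nu c(0)\to(1-\gamma)\alpha,\qquad\frac{2-\gamma}\nu k(0)\to(1-\gamma)\alpha .$$

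Taking $\alpha$ near its lower limit makes $k(1)/c(0)$ and $k(1)/k(0)$ exceed $C$.

Now run (1) from $\theta_0=1$ for $n=\lfloor t/\epsilon\rfloor$ steps. As $\epsilon\to0$, Lemma 3 and (16) show that the left-hand side of (6) tends to $k(1)$. The bracket, at $\theta=0$, tends to $c(0)+1/(2t)$. Taking $t$ large proves Theorem 6(c). □

### C. A Trap for the Exact Gradient

Let $x\in\{0,1,2\}$, $K=1$, $\Theta=[0,1]$ and $\theta^*=0$. Each transition probability is $\eta+(1-3\eta)\rho_\theta$. At age $0$, $\rho_\theta=(1-\nu\theta,\nu\theta,0)$. At age $1$,

$$\rho_\theta=\begin{bmatrix}1-\frac32\nu(1-\theta)&0&\frac32\nu(1-\theta)\\0&1-\theta&\theta\\0&0&1\end{bmatrix}.$$

The age-$0$ observations identify $\theta$, so $k$ vanishes only at $\theta^*$. Theorem 5(b) then gives the claim for $L=0$. The prediction involves at most the last two transitions, so $g_L=-k'$ for $L\ge1$.

Let $y_a(x)$ be the predicted state distribution at age $a$. Then

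$$k'=-\sum_aP_ap_a\sum_x\frac{y_a^*(x)\,y_a'(x)}{y_a(x)} .$$

At $\eta=0$ we have $y_1(1)=\nu\theta(1-\theta)$ and $y_1(2)=\nu\chi(\theta)+O(\nu^2)$, where $\chi=\theta^2+\frac32(1-\theta)$. For fixed $\theta\in(0,1)$, as $\eta\to0$ and then $\nu\to0$,

$$\frac{2-\gamma}\nu k'(\theta)\to\gamma+(1-\gamma)\left[1-2\theta+\Big(1-\frac3{2\chi}\Big)\chi'\right].$$

As $\theta\uparrow1$, the right-hand side tends to $(9\gamma-5)/4<0$. Fix $b<1$ at which it is negative.

At $\theta=1$ one more term survives, because $y_1(1)=\eta$, $y_1^*(1)=\eta(2-3\eta)$ and $y_1'(1)\to-\nu$. It adds $2(1-\gamma)$, and the limit becomes $(\gamma+3)/4>0$. For suitable $\nu$ and $\eta$ we thus have $k'(b)<0<k'(1)$. Since $k$ is real analytic, $k'$ has an isolated zero in $(b,1)$ at which it changes from negative to positive. This proves Proposition 7. □

## V. Proof of the Convergence Theorems

Both proofs rest on one balance. An error in the prediction of $(x_n,z_n)$ splits into a part that is visible in $z_n$ and a part that stays in the filter. The frozen step neglects only the second part, and Asm. 2 bounds it by the first. The local proof measures these parts by Fisher information, and the global proof by the KLD.

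### A. Information Inequalities

Write $\|f\|_q^2=\int f^2/q$. By Asm. 1, $\phi_\theta=\delta+(1-\delta)\phi'$, where $\phi'$ is a transition density. Hence, for p.d.f.s $\pi,\pi'$ and for $\zeta$ with $\int\zeta\,dx=0$,

$$D(\pi'T_{n,\theta}\|\pi T_{n,\theta})\le(1-\delta)D(\pi'\|\pi),\qquad\|\zeta T_{n,\theta}\|^2_{\pi T_{n,\theta}}\le(1-\delta)\|\zeta\|_\pi^2 .\tag{10}$$

The first inequality follows from joint convexity and data processing. For the second, put $T'=\phi'm_\theta$, note that $\zeta T=(1-\delta)\zeta T'$ and $\pi T\ge(1-\delta)\pi T'$, and apply the Cauchy-Schwarz inequality.

The norms $\|\cdot\|_q$, $q\in\mathcal M_w$, are equivalent. Let $\mathcal V_w$ be the closure, in these norms, of the scalar multiples of differences of members of $\mathcal M_w$. It is a linear space because $\mathcal M_w$ is convex.

**Lemma 8.** *For $q\in\mathcal M_w$ and $f\in\mathcal V_w$, $\ \gamma\|f\|_q^2\le\|\bar f\|_{\bar q}^2\le\|f\|_q^2$.*

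*Proof.* The upper bound is the Cauchy-Schwarz inequality. By continuity, it suffices to prove the lower bound for $f=q'-q''$ with $q',q''\in\mathcal M_w$. Put $q_\sigma=(1-\sigma)q+\sigma q''$. For $0\le t\le\sigma$ we have $q_\sigma+tf\in\mathcal M_w$. Since $f/q_\sigma$ is bounded,

$$D(q_\sigma+tf\|q_\sigma)=\tfrac12t^2\|f\|^2_{q_\sigma}+O(t^3),$$

and likewise for the marginals. Apply (2), divide by $t^2$, and let $t\to0$ and then $\sigma\to0$. □

### B. Proof of Theorem 4

*1) Linearization:* By App. A, $q_n^*=q_n(\theta^*)$. As a function of $z_n$, the step $S_n(\theta)$ has mean zero under $\bar q_n(\theta)$, since it is the logarithmic derivative of a p.d.f. Therefore

$$g_L(\theta)=E\left\{S_n(\theta)\left(1-\frac{\bar q_n(\theta)(z_n)}{\bar q_n(\theta^*)(z_n)}\right)\right\}.$$

Lemma 3 and bounded convergence give the stated expansion.

*2) The Neglected Term:* Fix a direction $e$. From now on all p.d.f.s are evaluated at $\theta^*$, and the norms at time $n$ are those of $q_n^*$ and $\bar q_n^*$. Let $u_n$ be the derivative of $q_n(\theta)$ along $e$. Its difference quotients, divided by $q_n^*$, converge boundedly, so $u_n\in\mathcal V_{w_n}$.

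The derivative of $B_j$ at $q_j^*$ is

$$B_j'f=\pi_j^*\left(\frac{f(\cdot,z_j)}{q_j^*(\cdot,z_j)}-\frac{\bar f(z_j)}{\bar q_j^*(z_j)}\right).$$

Put $\Lambda_jf=(B_j'f)T_{j+1,\theta^*}$. Since $B_j'f$ integrates to zero, it is a multiple of a difference of p.d.f.s, and $\Lambda_jf\in\mathcal V_{w_{j+1}}$. By the chain rule, the part of $u_n$ that the algorithm neglects is

$$v_n=\Lambda_{n-1}\cdots\Lambda_{n-L-1}u_{n-L-1}.$$

Thus $e^\top s=\bar u_n(z_n)/\bar q_n^*(z_n)$ and $e^\top(s-S)=\bar v_n(z_n)/\bar q_n^*(z_n)$, which gives

$$E\big(e^\top(s-S)\big)^2=E\|\bar v_n\|^2,\qquad E\big(e^\top(s+S)\big)^2=E\|2\bar u_n-\bar v_n\|^2 .\tag{11}$$

Let $f\in\mathcal V_{w_j}$ be determined by $\mathcal Z_{j-1}$. Then $\|B_j'f\|^2_{\pi_j^*}$ is the variance of $(f/q_j^*)(x_j,z_j)$ given $\mathcal Z_j$. The law of total variance, (10) and Lemma 8 yield

$$E\{\|\Lambda_jf\|^2\,|\,\mathcal Z_{j-1}\}\le(1-\delta)\big(\|f\|^2-\|\bar f\|^2\big)\le(1-\gamma)\|f\|^2 .$$

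Use the first bound for $\Lambda_{n-L-1}$ and the second for the other $L$ maps. With $\lambda'=(1-\delta)\lambda$, stationarity gives

$$E\|v_n\|^2\le\lambda'\,E\big(\|u_n\|^2-\|\bar u_n\|^2\big).\tag{12}$$

*3) Completing the Square:* Fix $\mathcal Z_{n-1}$. On the span of $u_n$ and $v_n$, choose coordinates in which $\|f\|^2=\sum_if_i^2$ and $\|\bar f\|^2=\sum_ip_if_i^2$. By Lemma 8, $\gamma\le p_i\le1$, so the right-hand side of (8) is nonnegative for each $p_i$. Apply (8) to each coordinate, with $\lambda'$ and the corresponding $\tau'<\tau$, and sum:

$$\tau'^2\|2\bar u_n-\bar v_n\|^2-\|\bar v_n\|^2\ge\lambda'\big(\|u_n\|^2-\|\bar u_n\|^2\big)-\|v_n\|^2 .$$

By (12), the right-hand side has nonnegative expectation. By (11), this proves (5) with $\tau'$, and hence with $\tau$. Expanding the inequality with $\tau'$ gives

$$J+J^\top\succeq\frac{1-\tau'^2}{1+\tau'^2}\,(I+V).$$

If $\lambda\le4\gamma$, then $\tau'<1$, and $I\succ0$ implies $J+J^\top\succ0$. The function $(\theta-\theta^*)^\top\Gamma^{-1}(\theta-\theta^*)$ then decreases exponentially along solutions that start near $\theta^*$. □

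### C. Proof of Theorem 5

*1) The Finite-Sample Bound:* Assume that the right-hand side of (6) is finite. Then every $k_i$ is finite, by convexity of the KLD and the bounded ratios within $\mathcal M_w$. Write $q_i=q_i^\epsilon(\theta_{i-1})$ and $F_i=E\,D(\pi_i^*\|\pi_i^\epsilon)$. The chain rule for the KLD and (2) give

$$E\,D(\pi_i^*\|B_iq_i)=E\,D(q_i^*\|q_i)-k_i\le\frac{1-\gamma}\gamma\,k_i .\tag{13}$$

The stored filter (1c) uses $\theta_i$ rather than $\theta_{i-1}$. The logarithms of its numerator and denominator are $G$-Lipschitz in $\theta$, and $|\theta_i-\theta_{i-1}|\le\epsilon G$. Hence

$$F_i\le\frac{1-\gamma}\gamma\,k_i+2\epsilon G^2 .\tag{14}$$

Let $\ell_i(\theta)=-\log\bar q_i^\epsilon(\theta)(z_i)$. It is convex, because the model is affine and the previous filter is frozen. Its gradient at $\theta_{i-1}$ is $-Y_i$, and the projection is nonexpansive. As in [14],

$$\ell_i(\theta_{i-1})-\ell_i(\theta)\le(\theta-\theta_{i-1})^\top Y_i\le\frac{|\theta_{i-1}-\theta|^2-|\theta_i-\theta|^2}{2\epsilon}+\frac{\epsilon G^2}2 .\tag{15}$$

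The left-hand side has expectation $k_i-E\,D(\bar q_i^*\|\bar q_i^\epsilon(\theta))$.

The two p.d.f.s in the last divergence are the $z_i$-marginals of the laws $\pi_{i-1}^*\otimes T_i^*$ and $\pi^\epsilon_{i-1}\otimes T_\theta$ of $(x_{i-1},x_i,z_i)$. Data processing and the chain rule give

$$E\,D\big(\bar q_i^*\|\bar q_i^\epsilon(\theta)\big)\le F_{i-1}+c_i(\theta).$$

Sum (15) over $i$, take expectations and use (14):

$$\sum_{i=1}^nk_i\le\sum_{i=1}^nc_i(\theta)+F_0+\frac{1-\gamma}\gamma\sum_{i=1}^nk_i+\frac{R^2}{2\epsilon}+\frac52n\epsilon G^2 .$$

Rearranging proves (6).

*2) The Limit ODE:* Repeat the first inequality of (15), with stored filter $\pi_{n-1}(\theta)$, current value $\theta$ and comparison value $\theta^*$. Since $q_n^*=\pi_{n-1}^*T_{n,\theta^*}$, data processing and (10) give

$$(\theta^*-\theta)^\top g_0(\theta)\ge k(\theta)-(1-\delta)\,E\,D\big(\pi_{n-1}^*\|\pi_{n-1}(\theta)\big).$$

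By the stationary form of (13), the last expectation is at most $(1-\gamma)k(\theta)/\gamma\le k(\theta)$. This proves the inequality in (b).

Along the projected ODE, $\frac{d}{dt}|\theta-\theta^*|^2\le-2\delta k(\theta)$ for almost every $t$. Thus $k(\theta(t))$ is integrable on $[0,\infty)$. It is also nonnegative and Lipschitz in $t$, so it tends to zero. □

## VI. Conclusion

The frozen-filter RML is not a gradient method for the KLD, and its convergence requires a condition on the model. Within the class of Sec. III-A, the observed fraction gives the exact worst-case conditions: $(1-\gamma)^L\le4\gamma$ for local stability, and $\gamma\ge1/2$ for global convergence of the original recursion in affine models. Above $1/2$, the optimal factor under misspecification is $\gamma/(2\gamma-1)$.

Individual models may converge below these thresholds. Our examples use the observation feedback introduced in [7], and we have not determined the thresholds for models without feedback that satisfy Asm. 1. That assumption also excludes models with unbounded scores, including the Gaussian examples of [7]. For $L\ge1$, Proposition 7 shows that a global guarantee requires $\gamma\ge5/9$, and the exact value is left open.

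## Appendix A: Proof of Lemma 3

*1) The Stationary Filter:* Let $\xi$ be the logarithm of a predicted state p.d.f. One filter step maps $\xi$ to

$$\Psi_n(\xi,\theta,\theta')=\log\int\pi(x')\phi_{\theta'}(\cdot|x',w_{n+1})\,dx',\qquad\pi\propto e^{\xi}\,m_\theta(z_n|\cdot,w_n).$$

We measure differences by their oscillation, $\operatorname{osc}=\sup-\inf$. This dominates the supremum norm for a difference of two log-p.d.f.s.

Up to an additive constant, the derivative of $\Psi_n$ in $\xi$ is a Markov kernel whose density in $x'$ is at least $\delta^2\pi(x')$. It therefore contracts the oscillation by the factor $1-\delta^2$. All first and second derivatives of $\Psi_n$ are sums of conditional means and covariances of bounded quantities, so they are uniformly bounded.

For fixed $\theta$, it follows that the iterates converge uniformly and geometrically to a limit $\xi_n(\theta)$ as the starting time tends to $-\infty$. Their $\theta$-derivatives obey an affine recursion with the same contraction factor and Lipschitz coefficients, so they are bounded and also converge uniformly. This gives the stated regularity of $q_n$ and $S_n$. Under correct specification the true predictor obeys the same recursion, so $q_n^*=q_n(\theta^*)$.

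*2) Tracking:* Let $C$ denote constants that do not depend on $\epsilon$ or $n$. Let $\xi_j^\epsilon$ be the log-predictor used to form $\pi_j^\epsilon$ in (1c). Since $|\theta_n-\theta_{n-1}|\le C\epsilon$, each step contracts the tracking error by $1-\delta^2$ and adds at most $C\epsilon$. Hence

$$\operatorname{osc}\big(\xi^\epsilon_{n-L}-\xi_{n-L}(\theta_n)\big)+|Y_n-S_n(\theta_{n-1})|\le C\big(\epsilon+(1-\delta^2)^n\big).\tag{16}$$

*3) Averaging:* Let $\vartheta_n=\Pi_\Theta(\vartheta_{n-1}+\epsilon g_L(\vartheta_{n-1}))$ with $\vartheta_0=\theta_0$. For a Lipschitz field on a box, this deterministic scheme converges to the unique solution of the projected ODE, uniformly on bounded time intervals [18]. By (16), the difference $\Delta_n=\theta_n-\vartheta_n$ satisfies

$$|\Delta_n|^2\le(1+C\epsilon)|\Delta_{n-1}|^2+2\epsilon\Delta_{n-1}^\top\big(S_n(\theta_{n-1})-g_L(\theta_{n-1})\big)+C\epsilon\big(\epsilon+(1-\delta^2)^n\big).$$

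The ergodic theorem, applied on finite nets of $\Theta$, and the uniform Lipschitz bound give

$$\omega_M=E\sup_{\theta\in\Theta}\Big|\frac1M\sum_{n=1}^MS_n(\theta)-g_L(\theta)\Big|\to0\qquad\text{as }M\to\infty .$$

Split time into blocks of length $M$. Within a block, $\Delta_n$ and $\theta_n$ change by at most $CM\epsilon$. The largest absolute partial sum of the middle term, up to time $t/\epsilon$, therefore has expectation at most $C_t(\omega_M+M\epsilon)$. Gronwall's inequality gives a bound of the same form for $E\max_{n\le t/\epsilon}|\Delta_n|^2$. Let $\epsilon\to0$ and then $M\to\infty$. □
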